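# Quadratic Gaussian Signaling Games with Precise Side Information and Moderate Bias: All Nash Equilibria Are Asymptotically Uninformative above Twice the Affine Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—An encoder with bias $b$ pays a price $\theta$ per unit of power to send a scalar source over a Gaussian channel. The decoder also observes the source in Gaussian noise. For a Gaussian source, an informative affine Nash equilibrium is known to exist below an explicit price $\theta_{\rm aff}$. We study all Nash equilibria, allowing randomized nonlinear encoders and arbitrary decoders of the two observations. Let $\sigma_x$ and $\sigma_w$ be the standard deviations of the source and the side-channel noise, and let $15\sigma_w\le|b|=o(\sigma_x)$. If $\theta\ge(2+\epsilon)\theta_{\rm aff}$, then every Nash equilibrium has distortion $(1-o(1))\sigma_w^2$, which the side channel achieves alone. In contrast, an unbiased or committed encoder achieves $o(\sigma_w^2)$ at the price $3\theta_{\rm aff}$. The threshold depends on the tail of the source. For smooth unimodal sources with bounded score, with the bias and the noise levels fixed as $\sigma_x\to\infty$, the same collapse occurs whenever $\log(\mathrm e+1/\theta)=o(\sqrt{\sigma_x})$. For such sources, restricting the decoder to affine channel combining can reduce its equilibrium distortion by an unbounded factor. We also obtain converses under a hard power constraint.

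## I. Introduction

A decoder with its own measurement of a source should need little help from an encoder. The encoder can describe only the fine detail of the source, and the measurement resolves the rest. This is the principle of Wyner–Ziv coding, and it saves an unbounded amount of power as the source variance grows. We ask whether this gain survives when the encoder is biased and cannot commit to its strategy.

Sarıtaş, Stavrou, Thobaben and Skoglund [1] introduced a quadratic signaling game for this situation. They determined when it is meaningful to transmit, under two restrictions: the decoder sees a convex combination of its two observations, and the Nash analysis covers affine strategies. They also proposed the hard power constraint as an open direction. We remove both restrictions in the single-stage game and treat both types of power constraint. Three points explain the difficulty.

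- When the decoder sees the two observations separately, linear codes are far from optimal. A converse must show that no better code is an equilibrium.
- Information-theoretic bounds cannot show this. At the prices we consider, some codes are much better for both players than silence.
- Side information removes the single-crossing structure of the encoder's problem, so equilibrium encoders cannot be assumed monotone, continuous or deterministic.

### A. Motivational Example

Consider the positioning application of [1], with an interested provider. A user has a satellite fix that is accurate to a few meters. A local service knows the position exactly, but would like the user's estimate shifted by a hundred meters. The prior uncertainty is many kilometers. The side-channel noise is thus well below the bias, and the bias is well below the spread of the source. This is the regime of our main result.

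### B. Related Literature

Strategic information transmission originates with Crawford and Sobel [2]. Affine equilibria and price thresholds for the Gaussian game without side information were studied in [3], and dynamic versions in [4]. With commitment, the problem becomes one of Bayesian persuasion [5]. Decoder side information is treated in that setting in [6], [7], and recent Stackelberg thresholds appear in [8]. The closest work is [1], whose affine equilibrium provides the achievability half of our threshold result.

For aligned players, the gain from side information is due to Wyner and Ziv [9]. Zero-delay modulo and other nonlinear codes that outperform linear codes are given in [10]–[13].

In economics, Austen-Smith and Banks [14] showed how costly messages make a biased sender credible. Power plays this role here. A privately informed receiver can give rise to non-monotone equilibria [15], can hamper cheap talk [16], [17], and changes costly signaling [18]. We are not aware of an earlier converse that covers all Nash equilibria of a noisy signaling game with a continuous source and decoder side information.

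Our proofs use three standard tools: the envelope argument [19], quadratic inf-convolution as in the theory of viscosity solutions [20], and the variational formula for relative entropy [21].

### C. Contributions

All converse results below assume $|b|\ge15\sigma_w$ and a smooth unimodal source (Assumption 1).

(i) A non-asymptotic bound on the information conveyed in any Nash equilibrium is proved for prices above a level set by the tail of the source (Theorem IV.1).

(ii) For a Gaussian source and $|b|=o(\sigma_x)$, the affine threshold is shown to be the threshold for all Nash equilibria, asymptotically and within a factor of two. For $|b|=O(\sigma_x)$, it has the correct order as $\sigma_x/\sigma_w\to\infty$ (Corollary IV.1).

(iii) For sources with bounded score, with the bias and the noise levels fixed, all Nash equilibria are shown to be asymptotically uninformative unless the price is superpolynomially small in $\sigma_x$. A decoder restricted to affine combining escapes this collapse (Corollary IV.2).

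(iv) Under a hard power constraint, with the bias and the noise levels fixed, any non-vanishing gain is shown to require power of order at least $\sigma_x^3$ (Theorem V.1). Bounded power suffices for cooperating players.

Section II formulates the game, and Section III gives two benchmarks. Sections IV and V treat the soft and hard power constraints. Section VI concludes, and the proofs are in the appendices.

**Notations:** Random variables are bold. The standard normal density is $\varphi$, relative entropy is $\mathrm{KL}$, logarithms are natural, and $d_+=\max(d,0)$.

## II. System Model and Problem Formulation

### A. System Model

The encoder observes a source $\mathbf x$ and sends $\mathbf m\in\mathbb R$. The decoder observes both

$$\mathbf y=\mathbf m+\mathbf v\qquad\text{and}\qquad\mathbf z=\mathbf x+\mathbf w,$$

and forms $\hat{\mathbf x}=\gamma^d(\mathbf y,\mathbf z)$. The noises $\mathbf v\sim\mathcal N(0,\sigma_v^2)$ and $\mathbf w\sim\mathcal N(0,\sigma_w^2)$ have positive variances and are independent of each other and of $(\mathbf x,\mathbf m)$. The source is $\mathbf x=\sigma_x\mathbf x_0$, where $\mathbf x_0$ has a fixed density $f_0$.

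**Assumption 1.** The density $f_0$ is positive and twice continuously differentiable, with zero mean and unit variance. Its score $\lambda_0=-f_0'/f_0$ has a bounded derivative, and for some $k_0,k\ge0$,

$$0\le\lambda_0(u)\,\mathrm{sgn}(u)\le k_0+k|u|\qquad\text{for all }u. \tag{1}$$

The Gaussian source has $k=1$. The logistic source and Student's $t$ source with more than two degrees of freedom have $k=0$.

### B. Preliminaries

An encoder strategy $\gamma^e$ is any stochastic kernel from $x$ to $m$. A decoder strategy $\gamma^d$ is any measurable function of $(y,z)$. In a *Nash equilibrium*, each strategy minimizes its player's expected cost against the other strategy. In a *Stackelberg equilibrium*, the encoder minimizes its cost anticipating the decoder's best response.

### C. Problem Formulation

As in [1], the costs are

$$J^e=\mathbf E[(\mathbf x-\hat{\mathbf x}-b)^2+\theta\mathbf m^2],\qquad J^d=\mathbf E[(\mathbf x-\hat{\mathbf x})^2], \tag{2}$$

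with a known bias $b$ and a price $\theta>0$. The decoder can always use $\hat{\mathbf x}=\mathbf z$, so $J^d\le\sigma_w^2$ in every equilibrium. Along a sequence of games, we say that all Nash equilibria are *asymptotically uninformative* if $J^d/\sigma_w^2\to1$ uniformly over them.

Two prices will be used:

$$\theta_{\rm aff}=\frac{\sigma_x^2}{\sigma_v^2(1+\sigma_x^2/\sigma_w^2)^2},\qquad\theta_0=\frac{\sigma_w^4}{\sigma_v^2\sigma_x^2}. \tag{3}$$

The first is the threshold of [1]. Their ratio tends to one as $\sigma_x/\sigma_w\to\infty$.

## III. Affine and Stackelberg Equilibria

We first record two benchmarks. The first restates the equilibrium of [1, Theorem V.1] in the present model.

**Proposition III.1.** Let $\theta<\theta_{\rm aff}$. There is a pair of affine strategies with $J^d=\sigma_x\sigma_v\sqrt\theta$, in which the decoder uses only $\alpha\mathbf y+(1-\alpha)\mathbf z$ for some $\alpha\in(0,1)$. For a Gaussian source, this pair is a Nash equilibrium. For every source satisfying Assumption 1, it is a Nash equilibrium of the game in which the decoder is restricted to affine functions of such combinations.

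*Proof:* See Appendix A.

The second benchmark uses the familiar modulo code [10], [11].

**Proposition III.2.** For every source satisfying Assumption 1 and every $b$, there is a Stackelberg equilibrium with

$$J^d\le400\,\sigma_w^2\left(\theta\sigma_v^2/\sigma_w^2\right)^{1/3}.$$

If $b=0$, it is also a Nash equilibrium.

*Proof:* See Appendix A.

**Remark III.1.** The last bound does not involve $\sigma_x$. Thus an unbiased or committed encoder remains useful up to prices of order $\sigma_w^2/\sigma_v^2$, which exceed $\theta_{\rm aff}$ by a factor of order $\sigma_x^2/\sigma_w^2$.

## IV. Nash Equilibrium

### A. A Converse for All Equilibria

**Theorem IV.1.** Let Assumption 1 hold and let $\epsilon>0$. There is a constant $C$, depending only on $f_0,k_0,k$ and $\epsilon$, with the following property. If

$$|b|\ge15\sigma_w,\qquad\theta>0,\qquad\theta\ge(2+\epsilon)k\theta_0,$$

then every Nash equilibrium satisfies

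$$1-\frac{J^d}{\sigma_w^2}\le C\left(L^2\,\frac{\sqrt{|b|\sigma_w}}{\sigma_x}+\frac{|b|}{\sigma_x}\sqrt{\frac{k\theta_0}{\theta}}\right),\qquad L=\log\left(\mathrm e+\frac{\sigma_w^2}{\theta\sigma_v^2}\right). \tag{4}$$

*Proof:* See Appendix D.

**Corollary IV.1** (Gaussian source). Let the source be Gaussian, $|b|\ge15\sigma_w$, and $\sigma_x/\sigma_w\to\infty$.

(i) If $\theta/\theta_{\rm aff}\to\tau<1$, then there are Nash equilibria with $J^d/\sigma_w^2\to\sqrt\tau$.

(ii) If $|b|=o(\sigma_x)$ and $\liminf\theta/\theta_{\rm aff}>2$, then all Nash equilibria are asymptotically uninformative.

(iii) If $|b|=O(\sigma_x)$ and $\theta/\theta_{\rm aff}\to\infty$, then all Nash equilibria are asymptotically uninformative.

**Corollary IV.2** (Bounded score). Let Assumption 1 hold with $k=0$. Fix $\sigma_v$, $\sigma_w$ and $|b|\ge15\sigma_w$, and let $\sigma_x\to\infty$. If $\log(\mathrm e+1/\theta)=o(\sqrt{\sigma_x})$, then all Nash equilibria are asymptotically uninformative. If in addition $\theta\sigma_x^2\to0$, then the game with an affine combining decoder has Nash equilibria with $J^d\to0$.

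*Proof:* See Appendix D for both corollaries.

**Remark IV.1.** Take a Gaussian source, $\theta=3\theta_{\rm aff}$, and $\sigma_x\to\infty$ with $b,\sigma_v,\sigma_w$ fixed. For $b=0$, some Nash equilibrium has $J^d\to0$. For $|b|\ge15\sigma_w$, every Nash equilibrium has $J^d\to\sigma_w^2$. Hence some lower bound on $|b|$ is necessary. The constant $15$ has not been optimized.

**Remark IV.2.** Mixing the Gaussian density with any fixed positive fraction of a unit-variance logistic density gives a source with $k=0$. In the regime of Corollary IV.2, an arbitrarily small contamination therefore removes the gain of the affine equilibrium. No nonlinear equilibrium replaces it.

### B. Structure of the Proof

We rescale the source by $\sigma_w$ and the message by $\sigma_v$, and reflect the source if necessary. Then $\sigma_w=\sigma_v=1$, $b\ge15$, and the encoder's cost is $(x+b-\hat x)^2+\theta m^2$. We call these *normalized units*.

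Let $f$ be the source density, $\ell=\log f$, $\lambda=-\ell'$, and $\kappa=k/\sigma_x^2=k\theta_0$. For large $\sigma_x$, Assumption 1 gives

$$|\lambda'|\le1,\qquad0\le\lambda(x)\,\mathrm{sgn}(x)\le1+\kappa|x|. \tag{5}$$

Fix a Nash equilibrium, and let $g(y,z)=\mathbf E[\mathbf x|y,z]$ be its decoder. Define

$$u(x,m)=\mathbf E[(x+b-g(m+\mathbf v,x+\mathbf w))^2]+\theta m^2,\qquad U(x)=\inf_mu(x,m).$$

Write $\mathbf e=\mathbf x-\hat{\mathbf x}$ and $\mathbf V=\mathrm{Var}(\mathbf x|\mathbf y,\mathbf z)$. The first ingredient relates the information conveyed to the growth of $U$.

**Lemma IV.1.** For every nonnegative, compactly supported $\psi\in C^1$,

$$2\,\mathbf E[\psi(\mathbf x)(\mathbf e+b)(1-\mathbf V)]=\mathbf E[(\lambda\psi-\psi')(\mathbf x)\,U(\mathbf x)]. \tag{6}$$

Consequently,

$$2b(1-J^d)=\mathbf E[\lambda(\mathbf x)(U(\mathbf x)-b^2)]. \tag{7}$$

Both identities also hold for $\theta=0$ if $\mathbf E[\mathbf m^2]<\infty$.

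*Proof:* See Appendix B.

The second ingredient shows that $U$ cannot grow much.

**Proposition IV.1.** For each $\epsilon\in(0,1]$, there are $\delta\in(0,1/2)$ and $C_\epsilon$ with the following property. Assume (5), $b\ge15$, $\kappa\le\delta/3$, $\theta>0$ and $\theta\ge(2+\epsilon)\kappa$. Put

$$\vartheta=\min(\theta,\delta),\qquad q=\kappa/\vartheta,\qquad r(x)=1+\kappa x.$$

Then every Nash equilibrium satisfies

$$U(x)-b^2\le C_\epsilon\,b\left(L^2r(x)^2\sqrt b+b\sqrt q\right)\qquad\text{for all }x\ge0. \tag{8}$$

*Proof:* See Appendix C.

The following heuristic explains the proposition. An encoder that spends much power is tempted to shrink its message, since the decoder relies partly on its own measurement. To deter this, the message amplitude must grow with $x$ at a logarithmic rate of about $\theta/(2(b+\lambda(x)))$ or more. For a Gaussian source, the amplitude then grows like $x^{\theta/(2\kappa)}$ or faster. For a bounded score, it grows exponentially. But it cannot grow faster than linearly, because silence has only quadratic cost.

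The proof applies this idea to a smoothed transform of the message distribution, so it needs no regularity of the encoder.

## V. Nash Equilibrium with a Hard Power Constraint

We now remove the term $\theta\mathbf m^2$ from (2) and restrict the encoder to strategies with $\mathbf E[\mathbf m^2]\le P$, where $P>0$.

**Theorem V.1.** Let Assumption 1 hold, $\sigma_x/\sigma_w\to\infty$, and $15\sigma_w\le|b|=O(\sigma_x)$. All Nash equilibria are asymptotically uninformative in each of the following cases.

(i) $P/\sigma_v^2=o(|b|\sigma_x^3/\sigma_w^4)$.

(ii) $k=0$, the parameters $b,\sigma_v,\sigma_w$ are fixed, and $\log(\mathrm e+P)=o(\sqrt{\sigma_x})$.

*Proof:* See Appendix E.

**Remark V.1.** Fix $\sigma_v$, $\sigma_w$ and $|b|\ge15\sigma_w$. The two channels have comparable signal-to-noise ratios when $P$ is of order $\sigma_x^2$. By (i), the encoder's channel can be far better than the side channel and still add nothing in equilibrium. Table I compares the power needed to reduce $J^d/\sigma_w^2$ to a fixed value below one.

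**Table I.** Power requirements for a Gaussian source as $\sigma_x\to\infty$.

| Setting | Power |
|---|---|
| Cooperating players, modulo code | $O(1)$ suffices |
| Any Nash equilibrium | $\Omega(\sigma_x^3)$ is necessary |
| Affine Nash equilibrium of Proposition III.1 | $\Theta(\sigma_x^4)$ is used |

## VI. Conclusion

We bounded the information conveyed in every Nash equilibrium of a single-stage quadratic signaling game with side information. For a Gaussian source and $15\sigma_w\le|b|=o(\sigma_x)$, nonlinear coding and unrestricted decoding raise the price threshold of [1] by at most a factor of two asymptotically. For the bounded-score sources of Corollary IV.2, only the restricted combining decoder retains a gain at polynomially small prices.

Several questions remain open. We do not know whether nonlinear equilibria can retain a gain between $\theta_{\rm aff}$ and $2\theta_{\rm aff}$, and Table I has a gap between $\sigma_x^3$ and $\sigma_x^4$. Our converses also do not cover $0<|b|<15\sigma_w$, multi-stage games, or nonlinear equilibria of the game with a combining decoder.

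## Appendix A: Proofs of Propositions III.1 and III.2

*Proposition III.1.* Since $\theta<\theta_{\rm aff}$, there is $A>0$ such that

$$D:=(\sigma_x^{-2}+\sigma_w^{-2}+A^2\sigma_v^{-2})^{-1}=\sigma_x\sigma_v\sqrt\theta.$$

Put $K=DA/\sigma_v^2$ and $m_0=-Kb/\theta$. Take

$$\mathbf m=A\mathbf x+m_0,\qquad\hat{\mathbf x}=K(\mathbf y-m_0)+D\mathbf z/\sigma_w^2.$$

This decoder is the best affine estimator and has distortion $D$. For a Gaussian source, it is the conditional mean. It uses the combining ratio $\alpha=A\sigma_w^2/(A\sigma_w^2+\sigma_v^2)$.

The encoder's cost is strictly convex in $m$, with first-order condition $\theta m=K(x-\mathbf E[\hat{\mathbf x}|x,m]-b)$. At $m=Ax+m_0$, the right side is $K(Dx/\sigma_x^2-b)$. The condition therefore holds, because $D^2=\theta\sigma_v^2\sigma_x^2$. ∎

*Proposition III.2.* Take $\sigma_v=\sigma_w=1$. Against the conditional-mean decoder, $J^e=J^d+\theta\mathbf E[\mathbf m^2]+b^2$. A minimizer of $J^d+\theta\mathbf E[\mathbf m^2]$ thus gives a Stackelberg equilibrium, and a Nash equilibrium when $b=0$.

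A minimizer exists by the following standard argument. A minimizing sequence of laws of $(\mathbf x,\mathbf m)$ is tight, and the power is weakly lower semicontinuous. Define

$$p_j(y,z)=\mathbf E[(z-\mathbf x)^j\varphi(y-\mathbf m)\varphi(z-\mathbf x)].$$

Then $J^d=1-\iint p_1^2/p_0$, with $p_1^2/p_0\le p_2$ and $\iint p_2=1$. The functions $p_j$ converge pointwise under weak convergence. By generalized dominated convergence, $J^d$ is weakly continuous.

The stated bound is trivial for $\theta\ge1$. For $\theta<1$, put $\Delta=\theta^{-1/6}$ and send $\Delta$ times the residue of $x$ modulo $\Delta$ in $[-\Delta/2,\Delta/2)$. Decode to the point of $\mathbf y/\Delta+\Delta\mathbb Z$ nearest to $\mathbf z$. With $\mathbf n=\mathbf w-\mathbf v/\Delta$,

$$|\hat{\mathbf x}-\mathbf x|\le|\mathbf v|/\Delta+2|\mathbf n|\,1\{|\mathbf n|\ge\Delta/2\}.$$

Since $\mathbf E[\mathbf n^4]\le12$, the distortion is at most $386/\Delta^2$. The power is at most $\Delta^4/4$. Hence the minimum is at most $387\,\theta^{1/3}$. ∎

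## Appendix B: Proof of Lemma IV.1

The density $p$ of $(\mathbf y,\mathbf z)$ is positive. The decoder's best response therefore equals the smooth version of the conditional mean almost everywhere, and changes on a null set affect no cost. Jensen's inequality gives

$$\exp\left(\tfrac12\mathbf E[\mathbf v^2+\mathbf w^2|y,z]\right)\le\frac1{2\pi p(y,z)},$$

and $-\log p$ grows at most quadratically. Thus $g$ grows at most linearly, and $\partial_zg=\mathrm{Var}(\mathbf x|y,z)$ grows at most quadratically. These bounds depend on the equilibrium and are used only to justify limits and derivatives.

It follows that $u$ is continuous and that $0\le U(x)\le u(x,0)=O(1+x^2)$. In particular, $\mathbf E[\mathbf m^2]<\infty$ when $\theta>0$. Also $u(\mathbf x,\mathbf m)=U(\mathbf x)$ almost surely. Otherwise, switching to some fixed rational message on a set of positive probability would reduce $J^e$.

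Since $u(\mathbf x+s,\mathbf m)\ge U(\mathbf x+s)$, the function

$$s\mapsto\mathbf E[\psi(\mathbf x)u(\mathbf x+s,\mathbf m)]-\int(\psi f)(x-s)\,U(x)\,dx$$

is nonnegative and vanishes at $s=0$. It is differentiable, so its derivative there is zero. This gives (6), because $\partial_xu=2\mathbf E[(x+b-g)(1-\partial_zg)]$.

Now replace $\psi(x)$ by $\psi(x/n)$, where $\psi=1$ near zero, and let $n\to\infty$. All moments of $\mathbf e$ and $\mathbf V$ are bounded by absolute constants, since $\mathbf e=\mathbf E[\mathbf w|\mathbf y,\mathbf z]-\mathbf w$. Unimodality gives $\int(1+x^2)|f'|<\infty$. Dominated convergence therefore applies to both sides. Finally, $\mathbf E[\mathbf e|\mathbf y,\mathbf z]=0$, $\mathbf E[\mathbf V]=J^d$ and $\mathbf E[\lambda(\mathbf x)]=0$, which gives (7). ∎

## Appendix C: Proof of Proposition IV.1

In this appendix, $C$ denotes absolute constants, independent of $\delta$. We take $\delta$ sufficiently small in terms of $\epsilon$.

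For $t\in[0,\delta]$, define

$$F_t(z)=\log\mathbf E\big[\mathrm e^{-t\mathbf m^2/2}\varphi(z-\mathbf x)\big],\qquad H_t(x)=\ell(x)+\min_z\left\{\tfrac12(x-z)^2-F_t(z)\right\}. \tag{9}$$

Since $F_t<0$, the minimum is attained and the minimizers are locally bounded. We call a minimizer $z$ a *contact* at $(t,x)$, and put $d=x-z$.

Let $P_s$ be the equilibrium law of $(\mathbf x,\mathbf m)$ reweighted by $\mathrm e^{-t\mathbf m^2/2-F_t(s)}\varphi(s-\mathbf x)$, and put $a=\mathbf E_{P_z}[\mathbf m^2]$. Along a smooth curve $t(x)>0$, the function $H_{t(x)}(x)$ is a locally Lipschitz minimum of smooth functions. At almost every $x$, and for any contact,

$$\frac{\mathrm d}{\mathrm dx}H_{t(x)}(x)=d-\lambda(x)+\tfrac12t'(x)\,a. \tag{10}$$

Minimality gives $F_t(z+s)\le F_t(z)-ds+s^2/2$ for all $s$. With $\mathbf X=\mathbf x-(z-d)$, this becomes

$$\Lambda(s):=\log\mathbf E_{P_z}[\mathrm e^{s\mathbf X}]=F_t(z+s)-F_t(z)+ds+\tfrac12s^2\le s^2. \tag{11}$$

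Hence, under $P_z$, $\mathbf X$ has mean zero and variance at most $2$, and $\Lambda\ge0$.

**Step 1: A deviation at each contact.** We claim that for all $\xi,\zeta\in\mathbb R$,

$$U(\xi)\le\theta\zeta^2a+\left(|\xi+b-z+d|+\sqrt{48+48(\xi-z)^2+16(1-t-\zeta)^2a}\right)^2. \tag{12}$$

At source value $\xi$, let the encoder draw $\mathbf m$ from $P_z$ and send $\zeta\mathbf m$. Consider two laws of $(\mathbf x,\mathbf m,\mathbf y,\mathbf z)$.

- Under $Q_1$: $\mathbf z\sim\mathcal N(\xi,1)$, independently $(\mathbf x,\mathbf m)\sim P_z$, and $\mathbf y\sim\mathcal N(\zeta\mathbf m,1)$.
- Under $Q_0$: $\mathbf z\sim\mathcal N(z,1/4)$, then $(\mathbf x,\mathbf m)\sim P_{\mathbf z}$, and $\mathbf y\sim\mathcal N((1-t)\mathbf m,1-t)$.

Under $Q_1$, the pair $(\mathbf y,\mathbf z)$ is distributed as the decoder's input after the deviation. For $Q_0$, we use the identity

$$\frac{tm^2}2+\frac{(y-(1-t)m)^2}{2(1-t)}=\frac{(y-m)^2}2+\frac{ty^2}{2(1-t)}.$$

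It shows that the density of $Q_0$ relative to the equilibrium law depends only on $(y,z)$. Therefore $g(\mathbf y,\mathbf z)$ is also the conditional mean of $\mathbf x$ under $Q_0$.

We have $dP_{z+s}/dP_z=\mathrm e^{s\mathbf X-\Lambda(s)}\le\mathrm e^{s\mathbf X}$. Let $\mathbf G$ be standard normal. Jensen's inequality, averaging over $s\sim\mathcal N(0,1/4)$, and (11) give

$$\mathbf E_{Q_0}\big[\mathrm e^{(g-z+d)^2/16}\big]\le\mathbf E_{Q_0}\big[\mathrm e^{\mathbf X^2/16}\big]\le\mathbf E_{P_z}\big[\mathrm e^{3\mathbf X^2/16}\big]\le\mathbf E\big[\mathrm e^{3\mathbf G^2/8}\big]=2.$$

Here the last inequality uses $\mathrm e^{3X^2/16}=\mathbf E[\mathrm e^{\sqrt{3/8}\,\mathbf GX}]$.

Next, $\mathrm{KL}(P_z\|P_{z+s})=\Lambda(s)\le s^2$. The chain rule, applied in the order $\mathbf z$, $(\mathbf x,\mathbf m)$, $\mathbf y$, gives

$$\mathrm{KL}(Q_1\|Q_0)\le\big[0.81+2(\xi-z)^2\big]+\big[1+(\xi-z)^2\big]+\big[0.16+(1-t-\zeta)^2a\big].$$

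The variational inequality $\mathbf E_{Q_1}[\Phi]\le\mathrm{KL}(Q_1\|Q_0)+\log\mathbf E_{Q_0}[\mathrm e^\Phi]$ now yields

$$\mathbf E_{Q_1}[(g-z+d)^2]\le48+48(\xi-z)^2+16(1-t-\zeta)^2a.$$

The triangle inequality in $L^2(Q_1)$ proves (12).

**Step 2: The encoder's loss in equilibrium.** Let $\bar{\mathbf E}$ denote expectation when $\mathbf x$ is uniform on $I=[z-\frac12,z+\frac12]$ and both players keep their equilibrium strategies. Put $\bar a=\bar{\mathbf E}[\mathbf m^2]$. We claim that if $R\ge0$ and $f'/f\le R$ on $[z-\frac12,\infty)$, then

$$\bar{\mathbf E}[\hat{\mathbf x}-\mathbf x]\le5+3R. \tag{13}$$

Put $z_1=z+\frac12$, $S=R+1$, and

$$\mathbf T=\exp\big(S(\mathbf x-z_1)-2S|\mathbf z-z_1|\big).$$

The density of $(\mathbf y,\mathbf z)$ under $\bar{\mathbf E}$ is at most $\mathrm e^Rp/f(z_1)$. Also $\mathbf T\le1$ when $\mathbf x\le z_1$, and $f(z_1+s)\le f(z_1)\mathrm e^{Rs}$ for $s\ge0$. With the inner expectation taken under the equilibrium law,

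$$\bar{\mathbf E}\big[\mathbf E[\mathbf T|\mathbf y,\mathbf z]\big]\le1+\mathrm e^R\int_0^\infty\mathrm e^{(R+S)s}\,\mathbf E\big[\mathrm e^{-2S(s+\mathbf w)}\big]\,ds=1+\mathrm e^{R+2S^2}.$$

Apply Jensen's inequality and use $\bar{\mathbf E}[(\mathbf z-z_1)^2]=4/3$. This gives

$$\bar{\mathbf E}[\hat{\mathbf x}-\mathbf x]\le\tfrac12+2\sqrt{4/3}+S^{-1}\log\big(1+\mathrm e^{R+2S^2}\big)\le5+3R.$$

**Step 3: Inequalities at a contact.** Write $H=H_t(x)$. Evaluate (9) at the point $(x+z)/2$, restrict the expectation in $F_t$ to $\mathbf x\in I$, and apply Jensen's inequality. Since $|\ell''|\le1$,

$$H\le\ell(x)-\ell(z)+\tfrac14d^2+\tfrac12t\bar a+2. \tag{14}$$

For a lower bound, compare $P_z$ with the law in which $\mathbf x\sim\mathcal N(z,1)$ and $\mathbf m$ follows $\gamma^e$. The relative entropy equals $\mathbf E_{P_z}[\ell(\mathbf x)]-ta/2-F_t(z)$. It is at least $d^2/2$, because the means of $\mathbf x$ differ by $d$. Also $\mathbf E_{P_z}[\ell(\mathbf x)]\le\ell(z-d)+1$ by (11). Hence

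$$H\ge\ell(x)-\ell(z-d)+d^2+\tfrac12ta-1. \tag{15}$$

Finally, average (12) over $\xi\in I$ with $\zeta=1-t$. Since $\frac12+\sqrt{60}<9$,

$$\theta\bar a+\bar{\mathbf E}[(\mathbf x+b-\hat{\mathbf x})^2]\le\theta(1-t)^2a+(|b+d|+9)^2. \tag{16}$$

*Every contact with $x\ge0$ and $t>0$ has $d>-15$.* First suppose that $d=-15$. Then $z\ge15$, so $\ell(z)\ge\ell(z-d)$, and (14) and (15) give $\bar a>a$. By (13) with $R=0$, the expectation in (16) is at least $(b-5)^2$. Thus (16) gives $(b-5)^2\le(b-6)^2$, which is false.

Next suppose that $d<-15$ at some $x_0\ge0$. The function $H_t(x)-\ell(x)+15x$ then takes values below its value at $x_0$ immediately to the right of $x_0$. It tends to $+\infty$, since $F_t<0$. It therefore has a local minimum at some point beyond $x_0$. Any contact at that point has $d=-15$, which we have excluded.

From now on, let $x\ge0$ and $t>0$, and write $r=r(x)$ and $\bar d=(1+\delta)d_++20$. We have

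$$\tfrac12t\bar a\ge H-d_+^2-Cr, \tag{17}$$

$$\tfrac12t(\bar a-a)\ge\tfrac34d_+^2-rd_+-3, \tag{18}$$

$$d^2+ta\le2H+6r^2, \tag{19}$$

$$\vartheta\big(\bar a-(1-t)^2a\big)\le\bar d\,(2b+\bar d). \tag{20}$$

These follow from (5) as follows.

- For (17), use (14). The difference $\ell(x)-\ell(z)$ is at most $d+d^2/2$ if $d\ge0$, and at most $Cr$ if $-15<d<0$.
- For (18), combine (14) and (15) with $\ell(z)-\ell(z-d)\ge-rd_+$.
- For (19), use (15) and $\ell(x)-\ell(x-2d)\ge-2rd_+$. This argument also applies at $t=0$, and gives $H_0\ge-3r^2$.
- For (20), use (13) with $R=2+\kappa d_+$. The expectation in (16) is then at least $b^2-2b(11+3\kappa d_+)$. This gives (20) with $\theta$ in place of $\vartheta$. The right side is positive, so $\theta$ may be replaced by $\vartheta\le\theta$.

**Step 4: A bound on $H_t$.** Define

$$\mu(x)=\kappa x+\frac{1+bq}\delta,\qquad h=\mu(b+\mu),\qquad\rho_t=\frac{\vartheta H_t}h.$$

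We show that

$$\rho_t(x)\le1\qquad\text{for all }x\ge0\text{ and }t\in[\vartheta,\delta]. \tag{21}$$

Note that $r\le\mu$, $1\le\delta\mu$, and $q\le1/(2+\epsilon)$. Put

$$\omega=\frac{\vartheta(1-t)^2}t\in(0,1],\qquad\beta=\frac b{b+\mu},\qquad s=\frac{d_+}\mu.$$

Write $\bar a-(1-t)^2a=t(2-t)\bar a+(1-t)^2(\bar a-a)$. Substituting (17) and (18) into (20) gives

$$2(2-t)\vartheta(H-d_+^2-Cr)+\omega\left(\tfrac32d_+^2-2rd_+-6\right)\le\bar d\,(2b+\bar d).$$

Divide by $h$, using $b\mu/h=\beta$ and $\mu^2/h=1-\beta$. Whenever $\rho_t\ge0$,

$$(4-2\delta)\rho_t\le2\beta s+(1-\beta)\left[(1-\tfrac32\omega)s^2+2\omega s\right]+C\delta\big(1+s+(1-\beta)s^2\big). \tag{22}$$

The square bracket equals $(1-\omega)s^2+\omega(2s-s^2/2)$, which is at most $2s$ for $s\le2$. Considering $s\le2$ and $s>2$ separately, we obtain

$$s\ge(2-C\delta)\rho_t\qquad\text{whenever }\tfrac12\le\rho_t\le1. \tag{23}$$

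At $t=\vartheta$, we have $\omega\ge1-2\delta$. For small $\delta$, (22) then gives

$$(4-2\delta)\rho_\vartheta+\tfrac14(1-\beta)s^2\le(2+C\delta)s+C\delta.$$

So at $t=\vartheta$, the inequality in (23) holds for all $\rho_\vartheta\ge\frac12$. Moreover, $\rho_\vartheta\le C/(1-\beta)\le C(1+b)$, so $\rho_\vartheta$ is bounded above.

Wherever (23) applies, $s>0$, and (10) gives $H_t'\ge\mu(s-1)$ almost everywhere. We also have

$$h'=\vartheta(qb+2q\mu)\le\vartheta\mu\left(\delta+\frac2{2+\epsilon}\right).$$

For $\delta$ small in terms of $\epsilon$, it follows that

$$\rho_t'=\frac{\vartheta H_t'-\rho_th'}h\ge\frac\vartheta{b+\mu}\left[\left(1+\frac\epsilon4\right)\rho_t-1\right].$$

Put $\rho_*=1-\epsilon/8$. Then

$$\rho_t'\ge\frac{\epsilon\vartheta}{16(b+\mu)} \tag{24}$$

almost everywhere on $\{\rho_*\le\rho_t\le1\}$. For $t=\vartheta$, (24) holds almost everywhere on $\{\rho_\vartheta\ge\rho_*\}$.

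The right side of (24) has infinite integral over every half-line $[x_0,\infty)$. Thus $M(t)=\sup_{x\ge0}\rho_t(x)$ cannot lie in $(\rho_*,1)$. Since $\rho_\vartheta$ is bounded above, we also have $M(\vartheta)\le\rho_*$.

It remains to show that $M$ is continuous. The function $F_t(z)$ is convex and nonincreasing in $t$, so $H_t(x)$ is concave and nondecreasing in $t$. Since $H_0\ge-3h$, for $t<t'$ we have

$$0\le\rho_{t'}-\rho_t\le(t'/t-1)(\rho_t+3).$$

Hence $M$ is finite and continuous on $[\vartheta,\delta]$. It cannot cross the interval $(\rho_*,1)$, which proves (21).

**Step 5: A sharper bound at $t=\vartheta$.** Fix $x_1\ge0$ and put

$$\nu=Lr(x_1)+\mu(x_1),\qquad Y=\delta^{-2}\nu(b+\nu),\qquad B=2b+5\sqrt Y.$$

We show that

$$2H_\vartheta(x_1)<Y. \tag{25}$$

Follow the line $t(x)=\vartheta(1+(x-x_1)/B)$ from $x_1$ to the point $x_2$ where $t(x_2)=\delta$. Let $W(x)=2\vartheta H_{t(x)}(x)/t(x)$, so that $W(x_1)=2H_\vartheta(x_1)$. By (10),

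$$W'=\frac{2\vartheta}t\left(d-\lambda+\frac{\vartheta a-W}{2B}\right)\qquad\text{almost everywhere}.$$

Since $t\ge\vartheta$, inequalities (17) and (20) give

$$W-\vartheta a\le d_+(4b+10d_+)+C(b+r).$$

Suppose that $W\le Y$. If $d_+\le\sqrt Y$, the right side is at most $2Bd_++C(b+r)$. If $d_+>\sqrt Y$, then $W-\vartheta a\le Y\le2Bd_+$. In both cases, $d>-15$ and $\lambda\le r$ imply $W'\ge-C\vartheta r/t$.

The derivative of $\min(W,Y)$ is therefore at least $-C\vartheta r/t$ almost everywhere. Along the line, $r\le r(x_1)+qBt$. Also $\log(\delta/\vartheta)\le L$. Hence

$$\int_{x_1}^{x_2}\frac{\vartheta r}t\,dx=B\int_\vartheta^\delta r\,\frac{dt}t\le B\nu+\delta qB^2.$$

At the endpoint, use (21), $\mu(x_2)\le\nu+\delta qB$, and $bq\le\nu$. This gives

$$W(x_2)\le\frac{2h(x_2)}\delta\le\frac{4\nu(b+\nu)}\delta+2B\nu+2\delta qB^2.$$

The definitions give $B\nu\le7\delta Y$ and $qB^2\le33Y$. Combining these estimates, we obtain $\min(W(x_1),Y)\le C\delta Y$. For $\delta<1/C$, this proves (25).

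**Step 6: The bound on $U$.** Take a contact at $(\vartheta,x_1)$. By (19) and (25), $d^2+\vartheta a\le7Y$. Apply (12) with $\xi=x_1$.

If $\theta\le\delta$, choose $\zeta=1-\vartheta$ and use $\theta a\le7Y$. If $\theta>\delta$, choose $\zeta=0$ and use $a\le7Y/\delta$. In both cases,

$$U(x_1)-b^2\le C_\epsilon(b\sqrt Y+Y)\le C_\epsilon\,b\left(\sqrt{b\nu}+\nu+\nu^2/b\right),$$

where $C_\epsilon$ may increase from one expression to the next. Finally, $\nu\le2(Lr(x_1)+bq)/\delta$ and $q\le1/2$. This gives (8). ∎

## Appendix D: Proofs of Theorem IV.1 and Its Corollaries

Work in normalized units, and assume $\epsilon\le1$ without loss of generality. Constants may now depend on $f_0,k_0,k$ and $\epsilon$.

Bound (4) is trivial if $\sigma_x$ is bounded by a constant or if $b>\sigma_x^2$. We may therefore assume that $b\le\sigma_x^2$ and that $\sigma_x$ is large enough for Proposition IV.1 to apply.

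Split the expectation in (7) at $\mathbf x=0$. On $\{\mathbf x<0\}$, we have $\lambda\le0$ and $U(\mathbf x)-b^2\ge2b\,\mathbf E[\mathbf e|\mathbf x]$. By the Cauchy–Schwarz inequality, this part is at most

$$2b\sqrt{\mathbf E[\lambda(\mathbf x)^2]\,J^d}\le Cb/\sigma_x.$$

On $\{\mathbf x\ge0\}$, apply (8) together with

$$\int_0^\infty\lambda r^2f\,dx\le f(0)+2\kappa\,\mathbf E[1+\kappa|\mathbf x|]\le C/\sigma_x.$$

We obtain

$$1-J^d\le C\big(L^2\sqrt b+b\sqrt q\big)/\sigma_x.$$

Now $\sqrt q\le\sqrt{\kappa/\theta}+\sqrt{\kappa/\delta}$, and $b\sqrt\kappa\le\sqrt{kb}$ because $b\le\sigma_x^2$. This proves (4).

Corollary IV.1(i) follows from Proposition III.1. In parts (ii) and (iii), we have $k=1$, $\theta_{\rm aff}/\theta_0\to1$, and $L=O(\log\sigma_x)$. Both terms in (4) then tend to zero.

In Corollary IV.2, the second term in (4) vanishes and the first is $O(L^2/\sigma_x)=o(1)$. The last assertion follows from Proposition III.1, since $\theta\sigma_x^2\to0$ implies $\theta<\theta_{\rm aff}$ eventually. ∎

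## Appendix E: Proof of Theorem V.1

Work in normalized units and fix an equilibrium. Against its decoder, the encoder's optimal cost is a finite, convex, nonincreasing function of the power budget, since strategies can be mixed. This function has a subgradient $-\theta\le0$ at $P>0$. The equilibrium encoder therefore minimizes the cost with price $\theta$ among all strategies of finite power.

Consequently, Lemma IV.1 applies. If $\theta>0$, the pair is also a Nash equilibrium of the game in Section IV.

Fix $\psi_0\in C^1$ with $0\le\psi_0\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $T\ge1$, use $\psi(x)=\psi_0(x/(T\sigma_x))$ in (6). The function $\chi=\lambda\psi-\psi'$ satisfies $\mathbf E[\chi(\mathbf x)]=0$ and $|\chi|\le CT/\sigma_x$. The right side of (6) is thus

$$\mathbf E[\chi(\mathbf x)(\theta\mathbf m^2+\mathbf e^2+2b\mathbf e)]\le CT(\theta P+b)/\sigma_x.$$

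By the Cauchy–Schwarz and Chebyshev inequalities, the left side is at least $2b(1-J^d)-Cb/T$. Optimizing over $T$ gives

$$1-J^d\le C\sqrt{\frac1{\sigma_x}+\frac{\theta P}{b\sigma_x}}. \tag{26}$$

If the optimal $T$ is below one, (26) is trivial.

For (i), put $\eta=P/(b\sigma_x^3)$, so that $\eta\to0$. If $\theta\sigma_x^2\le\eta^{-1/2}$, the right side of (26) is $O((\sigma_x^{-1}+\eta^{1/2})^{1/2})$. Otherwise, Theorem IV.1 applies and gives

$$1-J^d=O\big(\sigma_x^{-1/2}\log^2\sigma_x+\eta^{1/4}\big).$$

Both bounds tend to zero uniformly over the equilibria.

For (ii), use (26) if $\theta P\le1$. Otherwise $\theta>1/P$, so $L\le\log(\mathrm e+P)$, and Theorem IV.1 with $k=0$ gives $1-J^d=O(L^2/\sigma_x)=o(1)$. ∎
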